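# When Adaptive Aggregation Makes Asymptotic Regret Independent of the Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider learning in a communicating average reward Markov decision process that can be aggregated without loss into at most $K$ meta-states. Neither the partition nor the correspondence between actions is known. We give an algorithm whose only prior knowledge is $K$ and a lower bound $\mu$ on the positive transition probabilities. If every state has a unique optimal action, its expected regret after $T$ steps is at most $(A/\mu)^{O(K)}g^{-8}\log T+O(\sqrt{\log T})$, where $A$ is the number of actions and $g$ the smallest action gap. The number of states and the diameter enter only the second term. Lower bounds show that the exponential dependence on $K$ is unavoidable, and that the coefficient of $\log T$ can be linear in the number of states if the bound $K$, the bound $\mu$ or the uniqueness assumption is dropped.

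## 1 Introduction

An algorithm that learns a Markov decision process (MDP) normally pays for every state. This is most explicit for logarithmic regret: in an ergodic MDP, the best possible coefficient of $\log T$ is a sum over suboptimal state-action pairs [5]. Yet a large MDP often consists of many copies of a few situations, because it has symmetries or because most of the state description is irrelevant. A learner who is told which states are equivalent can work in the small aggregated MDP. The question is what can be gained by a learner who has to find this out.

Ortner [19] proposed to aggregate online, merging states whose confidence intervals overlap. The regret bound of his algorithm UCAgg is that of UCRL2 [13] times a factor of at least one, so aggregation is not shown to save any regret. He suggests that a logarithmic bound like that of UCRL2 should hold as well, and asks about states that are similar only after their actions have been relabeled.

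We show that online aggregation, with relabeling allowed, can remove the number of states and the diameter from the coefficient of $\log T$. The learner needs an upper bound $K$ on the number of meta-states and a lower bound $\mu$ on the positive transition probabilities. The MDP has to be communicating and to have unique optimal actions. We assume neither ergodicity nor any separation between meta-states. The result concerns the leading term, and the remainder does depend on the size of the MDP.

The $\log T$ term is the price of ruling out, with error probability about $1/T$, that a better policy exists. Guessing the optimal policy with probability tending to one is much cheaper. Our main lemma shows that a guess can be checked without searching the state space. From any state, take fewer than $2K$ random actions and then follow the guessed policy. With a probability that does not depend on the number of states, this either tries a state-action pair that the guessed aggregation describes wrongly, or leads to a recurrent class with optimal average reward.

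Aggregation of known MDPs is studied in [8,10,22]. Learning with an unknown aggregation has been considered for bandits [15,16,17,20], for equivalent state-action pairs [1], and for block MDPs [3,24]. We compare the bounds in Section 7.1. Our argument borrows from the theory of finite automata. Lemma 4 is an approximate, stochastic version of the equivalence test of Hopcroft and Karp [12], and an exponential price for surplus states is familiar from conformance testing [6,23].

## 2 Setting

**Definition 1** An *MDP* $M$ has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A\ge2$ actions, rewards in $[0,1]$ with means $r(s,a)$, and transition probabilities $p(s'|s,a)$. It is *communicating* if every state can be reached from every other under some policy.

Policies are maps $\pi:\mathcal S\to\mathcal A$. The *gain* of a recurrent class of $\pi$ is its stationary mean reward. In a communicating MDP the optimal average reward $\rho^*$ does not depend on the initial state, and we call a recurrent class *optimal* if its gain is $\rho^*$. The *regret* of a learner that collects rewards $r_1,r_2,\dots$ is
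$$R_T:=T\rho^*-\sum_{t=1}^T r_t .$$

We write $P_af(s):=\sum_{s'}p(s'|s,a)f(s')$. For a *horizon* $\omega>1$, let $V$ and $Q$ be the optimal state and action values under the discount factor $\gamma=1-1/\omega$. They lie in $[0,\omega]$. As $\omega\to\infty$, the function $V-\omega\rho^*$ converges to the optimal bias $h$ [21, Chapters 8 and 10]. Hence $V(s)-Q(s,a)$ converges to
$$\operatorname{gap}(s,a):=\rho^*+h(s)-r(s,a)-P_ah(s)\ \ge 0 .$$
Summing along a trajectory gives
$$\Big|\,\mathbb E R_T-\mathbb E\sum_{t=1}^T\operatorname{gap}(s_t,a_t)\Big|\le \max h-\min h. \tag{1}$$
We call the sum of the gaps over a set of steps its *cost*. The stationary mean of the gaps on a recurrent class is $\rho^*$ minus its gain, so staying in an optimal recurrent class costs nothing.

**Definition 2** $M$ has *unique optimal actions* if each state $s$ has exactly one action $\pi^*(s)$ with gap zero. In that case $g$ denotes the minimum of $1$ and the smallest positive gap.

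A policy $\pi$ has *margin* $\Delta$ for a function $Q$ if $Q(s,\pi(s))\ge Q(s,a)+\Delta$ for all $s$ and all $a\ne\pi(s)$.

## 3 Aggregation

The *profile* of a state-action pair is $\nu(s,a):=(r(s,a),p(\cdot|s,a))$. We compare profiles in the norm $\|(r,p)\|:=|r|+\|p\|_1$. For a map $\phi$ on $\mathcal S$, the *lumped* profile $\nu^\phi(s,a)$ has the law of $\phi(s')$ in place of the law of the next state $s'$. Lumping does not increase distances.

**Definition 3** An *aggregation* of $M$ consists of an MDP $\bar M$ with action set $\mathcal A$ and profiles $\bar\nu$, a map $\phi$ from $\mathcal S$ onto the states of $\bar M$ (the *meta-states*), and a permutation $\alpha_s$ of $\mathcal A$ for each $s$. Its *size* is the number of meta-states. The *error* of a pair $(s,a)$ is
$$\big\|\nu^\phi(s,a)-\bar\nu(\phi(s),\alpha_s(a))\big\|. \tag{2}$$
The aggregation is *perfect* if all errors are zero.

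With identity permutations these are the perfect aggregations of [19]. General permutations also cover symmetries that act on the actions, as in [22].

**Definition 4** $\mathcal M(K,\mu)$ is the class of communicating MDPs that have a perfect aggregation of size at most $K$ and whose positive transition probabilities are all at least $\mu$.

The class contains MDPs with arbitrarily many states and arbitrarily large diameter. Deterministic transitions correspond to $\mu=1$.

Given an aggregation and a horizon, $\bar V(s)$ and $\bar Q(s,a)$ denote the optimal discounted values of $\phi(s)$ and $(\phi(s),\alpha_s(a))$ in $\bar M$. If $(s,a)$ has error at most $\xi$, then
$$|\bar Q(s,a)-r(s,a)-\gamma P_a\bar V(s)|\le\xi\omega . \tag{3}$$
If all pairs have error at most $\xi$, it follows by contraction that
$$\|Q-\bar Q\|_\infty\le\xi\omega^2. \tag{4}$$

### 3.1 Aggregation from Estimates

Algorithm 1 is the connected components method of [8,19], with actions matched by permutations.

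> **Algorithm 1** Compute an aggregation from estimates
>
> **Input:** Estimated profiles $\hat\nu(s,a)$ and a tolerance $\zeta$.
>
> 1. Let $\phi$ be the partition of $\mathcal S$ with a single block.
> 2. Join two states $s,s'$ of the same block if some permutation $\alpha$ satisfies $\|\hat\nu^\phi(s,a)-\hat\nu^\phi(s',\alpha(a))\|\le2\zeta$ for all $a$. Replace the blocks by the connected components of this graph. Repeat until nothing changes.
> 3. Pick a reference state in each block and use its lumped estimated profiles to define $\bar M$. Choose each $\alpha_s$ to minimize the largest distance between a lumped estimated profile of $s$ and the matched profile of its reference state.

**Lemma 1** *Suppose $M$ has a perfect aggregation of size at most $K$, and $\|\hat\nu(s,a)-\nu(s,a)\|\le\zeta$ for all pairs. Then Algorithm 1 returns an aggregation of size at most $K$ in which every pair has error at most $4K\zeta$.*

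*Proof* Call two states equivalent if the perfect aggregation maps them to the same meta-state. As long as the blocks are unions of equivalence classes, equivalent states have the same true lumped profiles up to a permutation, so they are joined. By induction no class is ever split, and there are at most $K$ blocks.

In the final graph each class is a clique, so a shortest path has at most $2K-1$ edges. Composing the permutations along such a path matches the estimated profiles of any state to those of its reference state within $(4K-2)\zeta$. Passing to the true profile adds at most $\zeta$. ∎

## 4 Online Aggregation

### 4.1 The Algorithm

Set $H:=K\mu^{-K}$. With each $\Delta\in(0,1]$ we associate the numbers
$$\omega:=\frac{6H^2}{\Delta},\qquad \varepsilon:=\frac\Delta4\Big(\frac\mu5\Big)^{2K},\qquad \eta:=\frac{\varepsilon}{2K\omega^2},\qquad \theta:=\Big(\frac\mu A\Big)^{2K}\frac{\varepsilon}{8K\omega}. \tag{5}$$
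We write $\omega(\Delta)$ when the argument matters. A *burst* is a sequence of independent, uniformly random actions whose length is drawn uniformly from $\{0,\dots,2K-1\}$.

> **Algorithm 2** The LocAgg algorithm
>
> **Input:** $\mathcal S$, $\mathcal A$, $K$ and $\mu$.
>
> For episodes $k=1,2,\dots$, set $\ell:=2^k$, discard all data, and do the following until $\lceil e^\ell\rceil$ steps have passed.
>
> 1. **Sample.** Play uniformly random actions until every pair has been tried $\lceil\sqrt\ell\rceil$ times. Record the first $\lceil\sqrt\ell\rceil$ samples of each pair.
> 2. **Aggregate and plan.** Apply Algorithm 1 to the empirical profiles with $\zeta:=\ell^{-1/8}$. If the size exceeds $K$, go to step 5. Let $\pi$ be greedy for $\bar Q$ at horizon $\lceil\ell^{1/32}\rceil$. Let $\Delta$ be the largest of $1,\frac12,\frac14,\dots,\frac1\ell$ such that $\pi$ has margin $\Delta$ for $\bar Q$ at horizon $\omega(\Delta)$. If there is none, go to step 5. Take $\eta,\theta$ from (5).
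> 3. **Check.** Play $m:=\lceil80\ell/(\theta\eta^2)\rceil$ *rounds* and record all their samples. A round is a burst followed by a *run* of $\pi$ for $\ell^4$ steps.
> 4. **Commit.** Follow $\pi$ for the rest of the episode if both of these tests succeed, and go to step 5 otherwise.
>    - (i) With $\nu$ replaced by the empirical profile of all recorded samples, the error (2) is at most $\eta/2$ for every pair.
>    - (ii) The average rewards of any two runs differ by at most $1/\ell$.
> 5. **Fall back.** Run UCRL2 [13] with confidence parameter $1/(3\lceil e^\ell\rceil)$ for the rest of the episode.

The scheme of a short warm-up, a test and a fallback follows [7,14], and the episode lengths follow [2]. What is new is the check. If $\pi$ is the optimal policy, the runs cost nothing. Only the bursts are paid for, and their number does not involve $S$.

### 4.2 Regret Bounds for Online Aggregation

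**Theorem 1** *There is a universal constant $c$ such that the following holds. If $M\in\mathcal M(K,\mu)$ has unique optimal actions, then for any initial state and any $T\ge3$ the regret of* LocAgg *satisfies*
$$\mathbb E R_T\ \le\ \frac{(A/\mu)^{cK}}{g^8}\,\log T+C\sqrt{\log T},$$
*where $C$ depends on $M$, $K$ and $\mu$, but not on $T$. On every other $M\in\mathcal M(K,\mu)$ the expected regret is polylogarithmic in $T$.*

The theorem needs only an upper bound on the size of a perfect aggregation. Distinct meta-states may be arbitrarily similar, and the optimal policy may have transient states and many recurrent classes.

An algorithm is *consistent* on a class if $\mathbb E R_T=O(T^a)$ for every $a>0$ and every MDP in the class. By Theorem 1, LocAgg is consistent on $\mathcal M(K,\mu)$.

**Theorem 2** *Both of the following hold with MDPs that have a perfect aggregation of size one.*

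*(a) For $K\ge3$, $A\ge2$ and $\mu\in(0,1]$ there is an $M\in\mathcal M(K,\mu)$ with unique optimal actions and $g=1/4$ on which every algorithm consistent on $\mathcal M(K,\mu)$ has*
$$\liminf_{T\to\infty}\frac{\mathbb E R_T}{\log T}\ \ge\ \frac13\big(\lfloor1/\mu\rfloor(A-1)\big)^{K-2}.$$
*If $\lfloor1/\mu\rfloor(A-1)\ge2$, the right-hand side is at least $S/6$.*

*(b) For arbitrarily large $S$ there is an $M\in\mathcal M(2,1)$ with four actions, two of them optimal in every state, on which every algorithm consistent on $\mathcal M(2,1)$ has $\liminf_{T\to\infty}\mathbb E R_T/\log T\ge S/8$.*

Thus, when $K\ge3$ and $\lfloor1/\mu\rfloor(A-1)\ge2$, the worst-case leading constant for gap $1/4$ is $(A/\mu)^{\Theta(K)}$. Moreover, none of the following three assumptions of Theorem 1 can be dropped.

- *The bound $K$.* Take $\mu=1$ and $A=3$ in (a), and let $K$ grow. This gives MDPs in $\mathcal M(1,1)$ on which every algorithm that is consistent on all communicating MDPs has leading constant at least $S/6$. On the same MDPs, LocAgg with any fixed inputs $K,\mu$ has a leading constant bounded independently of $S$.
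- *The bound $\mu$.* Take $K=3$ and $A=2$ in (a), and let $\mu\to0$. The constant again grows linearly in $S$.
- *Unique optimal actions.* This is part (b).

## 5 Proof of Theorem 1

### 5.1 Preliminaries

Fix $M\in\mathcal M(K,\mu)$ and a perfect aggregation of size at most $K$, with map $\phi^\circ$ and aggregated MDP $M^\circ$. Then $M^\circ$ is communicating and its positive transition probabilities are at least $\mu$. By (4) it has the same discounted values as $M$, and hence the same $\rho^*$, bias and gaps.

Consider a Markov chain on at most $K$ states whose positive transition probabilities are at least $\mu$. A set that is reachable from every state is hit within $K$ steps with probability at least $\mu^K$, so its expected hitting time is at most $H$. In particular, any meta-state $y$ of $M^\circ$ can be reached from any $x$ in a time $\sigma$ with $\mathbb E\sigma\le H$. This gives $V(x)\ge\mathbb E[\gamma^\sigma]V(y)\ge V(y)-H$. So at every horizon
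$$\max V-\min V\le H,\qquad \max h-\min h\le H,\qquad \operatorname{gap}(s,a)\le1+H. \tag{6}$$

**Lemma 2** *Let $P$ be the transition matrix of a policy in $M^\circ$, and let $w$ have stationary mean at most zero on each recurrent class. Then there is a function $u$ with $\|u\|_\infty\le H\|w\|_\infty$ and $w+Pu-u\le0$. If all the stationary means are zero, equality holds.*

*Proof* Mark one state in each recurrent class. Let $u(x)$ be the expected sum of $w$ before the chain started in $x$ is in a marked state, so that $u=0$ at marked states. At unmarked states $u=w+Pu$. At a marked state, $w+Pu$ is the expected sum of $w$ over one return cycle. This is the stationary mean times the mean return time. ∎

**Lemma 3** *Let $\Delta\in(0,1]$ and let the horizon satisfy $\omega\ge6H^2/\Delta$.*

*(a) A policy of $M^\circ$ with margin $\Delta/2$ for $Q$ has an optimal recurrent class.*

*(b) If $M$ has unique optimal actions and $\Delta\le g/3$, then $\pi^*$ has margin $2\Delta$ for $Q$.*

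*Proof* We work in $M^\circ$.

(a) For every pair,
$$r(x,a)+P_aV(x)-V(x)=\tfrac1\omega P_aV(x)-\big(V(x)-Q(x,a)\big).$$
By (6), the first term on the right lies in a fixed interval $I$ of length $H/\omega$. For the actions of the policy the second term vanishes. Denote the left-hand side for these actions by $w_0(x)\in I$. The stationary means of $w_0$ are the gains of the recurrent classes. Let $\rho\in I$ be the largest of them.

Lemma 2 applied to $w_0-\rho$ gives $u$ with $\|u\|_\infty\le H^2/\omega\le\Delta/6$ such that
$$r(x,a)+P_a(V+u)(x)-(V+u)(x)\le\rho$$
for the actions of the policy. For any other action the left-hand side is at most $\rho+H/\omega-\Delta/2+\Delta/3\le\rho$. So no policy has average reward above $\rho$, that is, $\rho=\rho^*$.

(b) Let $P$ be the transition matrix of $\pi^*$. All its recurrent classes have gain $\rho^*$. Since $V-Q$ converges to the gaps, $\pi^*$ is discount optimal at all large horizons. At these horizons $V$ has stationary mean $\omega\rho^*$ on each recurrent class. Hence $h$ has stationary means zero, and $\|h\|_\infty\le H$ by (6).

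By Lemma 2 there is $u$ with $(I-P)u=Ph$ and $\|u\|_\infty\le H^2$, where $I$ now denotes the identity matrix. The reward vector of $\pi^*$ is $\rho^*+(I-\gamma P)h-\frac1\omega Ph$. Its discounted value is therefore
$$W=\omega\rho^*+h-\tfrac1\omega(I-\gamma P)^{-1}(I-P)u .$$
The matrix $(I-\gamma P)^{-1}(I-P)=I-\frac1\omega(I-\gamma P)^{-1}P$ has norm at most $2$, so the last term of $W$ is at most $\Delta/3$ in absolute value. For $a\neq\pi^*(x)$ we obtain
$$W(x)-r(x,a)-\gamma P_aW(x)\ \ge\ \operatorname{gap}(x,a)-\frac H\omega-\frac{2\Delta}3\ \ge\ 2\Delta .$$
Thus $W$ solves the discounted optimality equation. So $W=V$, and the claim follows. ∎

### 5.2 A Small Ball Determines the Values

In this subsection and the next, fix $\Delta\in(0,1]$, the numbers (5), and an *arbitrary* aggregation $(\bar M,\phi,\alpha)$ of size at most $K$. All values refer to the horizon $\omega(\Delta)$. Call a pair *wrong* if its error exceeds $\eta$. Let $B_i(x)$ be the set of states of $M$ that can be reached from $x$ in at most $i$ steps.

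**Lemma 4** *Suppose that no pair $(s,a)$ with $s\in B_{2K-2}(x)$ is wrong. Then every meta-state of $M^\circ$ contains a state $z\in B_{2K-2}(x)$ with $|Q(z,a)-\bar Q(z,a)|\le\varepsilon$ for all $a$.*

*Proof* Regard the disjoint union of $M^\circ$ and $\bar M$ as one MDP with at most $2K$ states. Let $G_i$ be the graph on these states with edges $\{\phi^\circ(s),\phi(s)\}$ for $s\in B_i(x)$. The graphs increase with $i$, and $G_0$ has at most $2K-1$ connected components. So for some $i\le2K-2$, the graphs $G_i$ and $G_{i+1}$ have the same components. Fix this $i$.

In particular the two graphs have the same isolated vertices, so $\phi^\circ(B_i(x))=\phi^\circ(B_{i+1}(x))$. This set is therefore closed under the transitions of $M^\circ$. As $M^\circ$ is communicating, $B_i(x)$ meets every meta-state of $M^\circ$.

Now lump the profiles of both small MDPs by components. Let $s\in B_i(x)$. Every successor $s'$ of $s$ lies in $B_{i+1}(x)$, so $\phi^\circ(s')$ and $\phi(s')$ are in the same component. Hence the two pairs that represent $(s,a)$ in $M^\circ$ and in $\bar M$ have lumped profiles within $\eta$ of each other. So the actions at the two ends of any edge of $G_i$ can be matched within $\eta$. Composing along a path, the actions at any two vertices of a component can be matched within $2K\eta$.

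Let $X$ be the largest difference between the optimal values of two vertices in the same component. Two pairs whose lumped profiles are within $\xi$ have action values within $\xi\omega+\gamma X$. To see this, bound the value function by its componentwise maximum for one pair and by its componentwise minimum for the other. It follows that $X\le2K\eta\omega+\gamma X$, so $X\le2K\eta\omega^2=\varepsilon$. For $z\in B_i(x)$ we conclude that $|Q(z,a)-\bar Q(z,a)|\le\eta\omega+\gamma\varepsilon\le\varepsilon$. ∎

### 5.3 What One Round Reveals

Lemma 4 is only approximate, and it says nothing about the states far from $x$. For logarithmic regret we need exact optimality along a trajectory of unbounded length. The next lemma provides this. Errors cannot accumulate along the trajectory because $V$ and $\bar V$ together take at most $2K$ values.

**Lemma 5** *Let $\pi$ have margin $\Delta$ for $\bar Q$. Start in any state $x$, play a burst, and then follow $\pi$ forever. With probability at least $2\theta$, a wrong pair is played or the trajectory is absorbed in an optimal recurrent class of $\pi$.*

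*Proof* Put $q:=\frac1{2K}(\mu/A)^{2K-1}$. For any given $s\in B_{2K-2}(x)$ and any $a$, the burst plays $(s,a)$ with probability at least $q$. It also ends in $s$ with probability at least $q$. Since $q\ge2\theta$, we may assume that no pair in this ball is wrong, so that Lemma 4 applies.

*Step 1: A good starting point.* At each state $z$ given by Lemma 4, the action $\pi(z)$ exceeds all others in $Q(z,\cdot)$ by at least $\Delta-2\varepsilon\ge\Delta/2$. These states represent all meta-states of $M^\circ$. So the discount optimal policy $\pi^\circ$ of $M$ has margin $\Delta/2$ in every state, and it is induced by a policy of $M^\circ$. By Lemma 3(a) the latter has an optimal recurrent class $\mathcal C$.

Let $d:=V-\bar V$. By Lemma 4 there is $z\in B_{2K-2}(x)$ with $\phi^\circ(z)\in\mathcal C$ and $|d(z)|\le\varepsilon$. Since $q\mu\varepsilon/(2\omega)\ge2\theta$, it suffices to show that the event of the lemma has probability at least $\mu\varepsilon/(2\omega)$ when $\pi$ is followed from $z$.

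*Step 2: Overrated states lead to wrong pairs.* Write $P$ for the transition matrix of $\pi$ in $M$. If $(s,\pi(s))$ is not wrong, then (3) and $\bar V(s)=\bar Q(s,\pi(s))$ give
$$d(s)\ \ge\ \big(V(s)-Q(s,\pi(s))\big)+\gamma Pd(s)-\eta\omega . \tag{7}$$
Let $\beta(s)$ be the probability that $\pi$, started in $s$, ever plays a wrong pair. Iterate (7) up to the first wrong pair, and use $V\ge Q$ and $d\ge-\omega$. This yields
$$d(s)\ge-\eta\omega^2-\omega\beta(s)\ge-\varepsilon/2-\omega\beta(s).$$
So $d(s)<-\varepsilon$ implies $\beta(s)\ge\varepsilon/(2\omega)$.

Call $s$ *critical* if $(s,\pi(s))$ is wrong or has a successor $s'$ with $d(s')<-\varepsilon$. Every critical state has $\beta(s)\ge\mu\varepsilon/(2\omega)$.

*Step 3: An empty range of values.* Arrange the at most $2K$ values of $V$ and $\bar V$ on the real line. Consider the at most $2K-1$ distances between neighbors, in increasing order. Start with $\lambda:=2\varepsilon$, and add these distances to $\lambda$ one by one, as long as the next one is at most $4\lambda/\mu$. Each addition multiplies $\lambda$ by at most $5/\mu$, so in the end
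$$2\varepsilon\le\lambda\le2\varepsilon(5/\mu)^{2K-1}\le\Delta/10 .$$
The distances that were added sum to at most $\lambda$, and all others exceed $4\lambda/\mu$. Each $|d(s)|$ is a sum of distances between neighbors. Hence for every state $s$,
$$|d(s)|\le\lambda\quad\text{or}\quad|d(s)|>4\lambda/\mu . \tag{8}$$

*Step 4: Induction along the trajectory.* Suppose that $|d(s)|\le\lambda$ and that $s$ is not critical. Then $d+\varepsilon\ge0$ on the successors of $(s,\pi(s))$. By (7) and $\eta\omega\le\varepsilon$,
$$\big(V(s)-Q(s,\pi(s))\big)+\gamma P(d+\varepsilon)(s)\ \le\ \lambda+2\varepsilon\ \le\ 2\lambda,$$
and both terms on the left are nonnegative.

The first term is thus smaller than $\Delta/2$, so $\pi(s)=\pi^\circ(s)$. From the second term and $\gamma\ge5/6$, every successor $s'$ satisfies $-\varepsilon\le d(s')\le3\lambda/\mu$. By (8) this forces $|d(s')|\le\lambda$.

Consequently, a trajectory from $z$ that never visits a critical state agrees with $\pi^\circ$ forever, and its meta-states stay in $\mathcal C$. Almost surely it enters a recurrent class of $\pi$ and visits all its states. On this class $\pi=\pi^\circ$, so its stationary distribution projects to that of $\mathcal C$, and its gain is $\rho^*$.

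So from $z$ the trajectory is almost surely either absorbed in an optimal class or visits a critical state. In the second case Step 2 and the strong Markov property apply. ∎

### 5.4 Dealing with Wrong Aggregations

We now consider a single episode. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $M$, $K$ and $\mu$, and all bounds hold for every state in which the episode may start. We assume that $\ell$ is large, as the remaining episodes have bounded total cost. Since gaps are nonnegative, we may pretend that steps 1–3 are never cut short and that the final phase lasts $\lceil e^\ell\rceil$ steps. By (5),
$$\frac1{\theta\eta^2}=\frac{32K^3\omega^5}{\varepsilon^3}\Big(\frac A\mu\Big)^{2K}\le\frac{(A/\mu)^{c'K}}{\Delta^8} \tag{9}$$
for a universal constant $c'$. As $\Delta\ge1/\ell$, step 3 takes $O(\ell^{13})$ steps.

**Lemma 6** *The probability that the algorithm commits in a state that does not belong to an optimal recurrent class of $\pi$ is $O(e^{-\ell})$.*

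*Proof* We exclude three events of probability $O(e^{-\ell})$.

*Irregular runs.* Call a run *regular* if it enters a recurrent class of $\pi$ and plays all pairs of this class within its first $\ell^2$ steps, and if its average reward is within $1/(2\ell)$ of the gain of the class. There are finitely many policies, and hitting and cover times have geometric tails. Within a recurrent class, by the Poisson equation, the centered reward sum is a martingale with bounded increments plus a bounded term. So by the Azuma–Hoeffding inequality a run is irregular with conditional probability $e^{-\Omega(\ell^2)}$. The same bound holds for the event that any of the $m$ runs is irregular.

*Too few successful rounds.* Call a round *successful* if it plays a wrong pair or ends in an optimal recurrent class of $\pi$. A regular run plays every pair that its infinite continuation would play, and it ends in the class in which that continuation is absorbed. Also, $1/\theta$ is at most polynomial in $\ell$. By Lemma 5, each round is therefore successful with conditional probability at least $2\theta-e^{-\Omega(\ell^2)}\ge\theta$. By Chernoff's bound, there are fewer than $\theta m/2$ successful rounds with probability at most $e^{-\theta m/8}\le e^{-10\ell}$.

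*Large total estimation error.* Whether a sample is recorded is decided before it is drawn. So we may regard the recorded samples of each pair as an initial segment of an i.i.d. sequence, with independent sequences for different pairs. Let $\hat\nu_n$ be the estimate from the first $n$ elements of such a sequence. Hoeffding's inequality and the bound $\mathbb P(\|\hat p_n-p\|_1\ge y)\le2^Se^{-ny^2/2}$ of [25] give
$$\mathbb P\big(\|\hat\nu_n-\nu\|\ge y\big)\le2^{S+1}e^{-2ny^2/9}. \tag{10}$$
Hence $\mathbb E\exp(n\|\hat\nu_n-\nu\|^2/9)\le1+2^{S+1}$. For fixed sample sizes $N(s,a)$, independence and Markov's inequality show that
$$\sum_{s,a}N(s,a)\,\big\|\hat\nu_{N(s,a)}(s,a)-\nu(s,a)\big\|^2<10\ell \tag{11}$$
fails with probability $O(e^{-10\ell/9})$. The number of possible vectors of sample sizes is polynomial in $\ell$. So (11) holds for the actual sample sizes with probability $1-O(e^{-\ell})$.

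Suppose that none of the three events occurs and that the algorithm commits. By test (i), the estimate of every wrong pair is off by at least $\eta/2$. If all successful rounds had played a wrong pair, the sum in (11) would be at least $(\theta m/2)(\eta/2)^2\ge10\ell$. So some run ended in an optimal class. By test (ii) and regularity, the last run ended in a class with gain at least $\rho^*-2/\ell$. Only finitely many gains are possible, so for large $\ell$ this class is optimal. ∎

The joint bound (11) matters here. The plays of wrong pairs may be spread over many states, so that no single pair has enough samples for a useful confidence interval at level $e^{-\ell}$.

### 5.5 Episodes with Accurate Estimates

Now assume that $M$ has unique optimal actions. Let $\Delta_0$ be the power of $1/2$ with $g/6<\Delta_0\le g/3$, and let $\eta_0,\theta_0$ be the corresponding numbers in (5).

Let $\mathcal E$ be the event that all runs are regular and that $\|\hat\nu_n-\nu\|\le\zeta$ for all pairs and all $n\ge\sqrt\ell$. Summing (10) over $n$ shows that $\mathcal E$ fails with probability $e^{-\Omega(\ell^{1/4})}$.

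On $\mathcal E$, Lemma 1 gives an aggregation of size at most $K$ with errors at most $4K\zeta$. By (4), $\|Q-\bar Q\|_\infty=O(\ell^{-1/16})$ at both horizons $\lceil\ell^{1/32}\rceil$ and $\omega(\Delta_0)$. By Lemma 3(b), $\pi^*$ has margin $2\Delta_0$ for $Q$ at both horizons. So for large $\ell$, step 2 chooses $\pi=\pi^*$ and some $\Delta\ge\Delta_0$. In particular $\eta\ge\eta_0$ and $\theta\ge\theta_0$.

Test (i) succeeds because $(4K+1)\zeta\le\eta_0/2$ for large $\ell$. Test (ii) succeeds because all recurrent classes of $\pi^*$ have gain $\rho^*$. Thus on $\mathcal E$ the algorithm commits, and after step 1 only the bursts have positive cost. By (6) their cost is at most
$$2K(1+H)\Big(\frac{80\ell}{\theta_0\eta_0^2}+1\Big). \tag{12}$$

### 5.6 Summing over Episodes

Under uniformly random actions a communicating MDP is an irreducible chain, so step 1 has expected cost $O(\sqrt\ell)$. By Lemma 6, step 4 has expected cost $O(1)$.

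For step 5 we use Theorem 4 of [13]. It implies that on a fixed communicating MDP, and from any initial state, UCRL2 with confidence parameter $1/(3n)$ has expected regret $O(\log n)$ after $n$ steps. So by (1), step 5 has conditional expected cost $O(\ell)$ whenever it is reached. Together with the bound on the length of step 3, every $M\in\mathcal M(K,\mu)$ has expected cost $O(\ell^{13})$ per episode.

If the optimal actions are unique, then step 3 exceeds the cost (12), or step 5 is reached, only when $\mathcal E$ fails. This contributes $O(\ell^{13})e^{-\Omega(\ell^{1/4})}=O(1)$. By (9) and $\Delta_0>g/6$, the expected cost of the episode is then at most
$$(A/\mu)^{c''K}g^{-8}\,\ell+O(\sqrt\ell)$$
for a universal constant $c''$.

Every episode that starts by step $T\ge3$ has $\ell\le2\log T$. As $\ell$ doubles from one episode to the next, the values of $\ell$ sum to at most $4\log T$, and their square roots sum to $O(\sqrt{\log T})$. Both statements of the theorem now follow from (1). ∎

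## 6 Proof of Theorem 2

In both constructions the rewards are Bernoulli, and each action is either *good*, with mean $1/2$ in all states, or *poor*, with mean $1/4$ in all states. So there is a perfect aggregation of size one, and $\mathbb E R_T=\mathbb E N/4$, where $N$ counts the poor actions played. The learner starts in a state $o$. Good actions lead to $o$ within a bounded number of steps and then stay there.

We use the standard change of measure, in the form of [9]. Let $M'$ belong to the class on which the algorithm is consistent. Suppose that it differs from $M$ only in the mean rewards $r'$ of states other than $o$, and that its optimal average reward exceeds $1/2$.

In $M$, the event $\{N\le\sqrt T\}$ has probability tending to one. On this event all but $O(\sqrt T)$ steps play a good action in $o$, and such an action has a positive gap in $M'$. By (1) and consistency, the event has probability at most $T^{-1+o(1)}$ in $M'$. The chain rule and the data processing inequality for relative entropy now give
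$$\sum_{s,a}\mathbb E N(s,a)\,\operatorname{kl}\big(r(s,a),r'(s,a)\big)\ \ge\ (1-o(1))\log T. \tag{13}$$
Here $N(s,a)$ counts the plays of $(s,a)$, expectations refer to $M$, and $\operatorname{kl}$ is the relative entropy of Bernoulli distributions.

**(a)** Let $b:=\lfloor1/\mu\rfloor$. The states form a complete tree of depth $K-2$ with root $o$, in which each inner node has $b(A-1)$ children. There is one good action, and it always leads to $o$. At an inner node, each poor action leads to a uniformly random one of its own $b$ children. At a leaf, poor actions are self-loops.

For a leaf $y$, obtain $M_y$ by raising the mean of one poor action in $y$ to $3/4$. Make each of the $K-1$ nodes on the path from $o$ to $y$ a meta-state of its own, and merge all other nodes. This is a perfect aggregation, so $M_y\in\mathcal M(K,\mu)$.

Since $\operatorname{kl}(1/4,3/4)=\frac12\log3$, (13) shows that the modified pair is played at least $(2/\log3-o(1))\log T$ times in expectation. Summing over the $(b(A-1))^{K-2}$ leaves and using $2\log3<3$ gives the bound. If $b(A-1)\ge2$, at least half of the states are leaves.

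**(b)** The states are $o$ and the nodes of a complete binary tree of depth $n\ge1$ with root $v$, so $S=2^{n+1}$. Actions 1 and 2 are good. They lead from an inner node to its two children, and from a leaf or from $o$ to $o$. Actions 3 and 4 are poor. Action 3 always leads to $v$. Action 4 is a self-loop at the leaves and leads to $o$ elsewhere.

Fix $\delta\in(0,1/4]$ and a leaf $y$. Let $Y$ be the set of nodes on the path from $v$ to $y$, and let $X$ be the set of all other states. Obtain $M_y$ by giving mean $1/2+\delta$ to the $n$ actions along the path and to action 4 in $y$, and mean $1/4$ to action 2 in $y$. Listing each action by its mean and its target, the states of $M_y$ have, up to order, the actions
$$\text{in }Y:\quad(\tfrac12+\delta,Y),\ (\tfrac12,X),\ (\tfrac14,Y),\ (\tfrac14,X),$$
$$\text{in }X:\quad(\tfrac12,X),\ (\tfrac12,X),\ (\tfrac14,Y),\ (\tfrac14,X).$$
So $M_y\in\mathcal M(2,1)$, and its optimal average reward is $1/2+\delta$.

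Every descent through the tree begins with action 3. Hence the actions along any one path are played at most $nN$ times in total, and $\sum_y(N(y,2)+N(y,4))\le N$. The two modified pairs in $y$ have relative entropy at most one. Summing (13) over the leaves gives
$$\big(1+2^nn\operatorname{kl}(\tfrac12,\tfrac12+\delta)\big)\,\mathbb E N\ \ge\ (1-o(1))\,2^n\log T .$$
Letting first $T\to\infty$ and then $\delta\to0$ yields $\liminf\mathbb E R_T/\log T\ge2^n/4=S/8$. ∎

## 7 Discussion

### 7.1 Related Regret Bounds in the Literature

For an MDP with diameter $D$, the regret bound of UCAgg [19] is of order $DS\sqrt{AT\log T}$ times a connectivity factor. The logarithmic bound of UCRL2 [13] has a leading constant of order $D^2S^2A$ divided by the gap between the best and the second best gain. Theorem 2(a) shows that a factor $S$ is unavoidable for algorithms that are consistent on all communicating MDPs, even on MDPs in which all states are equivalent.

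Lower bounds on the leading constant can be written as optimization problems, for ergodic MDPs [5,11,18] and for communicating ones [4]. Ok, Proutiere and Tranos [18] show that for ergodic MDPs with a *known* Lipschitz structure, the optimal constant is bounded independently of the numbers of states and actions. For bandits, logarithmic regret with unknown groups of contexts or arms is studied in [17,20]. To our knowledge, Theorem 1 is the first logarithmic bound for MDPs with an *unknown* aggregation whose leading constant does not depend on $S$.

For block MDPs, the algorithms of [3,24] recover the partition under identifiability assumptions. Their bounds are of order $\sqrt T$, with an additive term that is at least linear in the number of observed states. For context-lumpable bandits, which need no such assumptions, the minimax regret is of order $\sqrt{K(S+A)T}$ up to logarithmic factors [15,16], so $S$ remains in the leading term. These results allow very small transition probabilities and give explicit finite-time bounds. Theorem 1 does not imply them.

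### 7.2 Computational Considerations

Finding a smallest approximate aggregation is NP-hard [8], but LocAgg does not need one. Algorithm 1 makes at most $S$ passes, each of which solves $O(S^2)$ bipartite matching problems. Step 2 then solves $O(\log\ell)$ discounted MDPs with at most $K$ states, which can be done by linear programming. The tests only compare empirical means. So steps 1–4 need polynomial computation, and they involve no search over alternative partitions.

Planning in the full MDP occurs only in step 5. With unique optimal actions, the probabilities of reaching this step are summable over the episodes by Section 5.5. Almost surely, all planning therefore takes place on at most $K$ states from some episode on.

### 7.3 Outlook

We have not optimized the constant $c$ or the exponent of $1/g$, and the exact optimal constant of a given MDP remains open. The constant $C$ depends on $S$ and on hitting and mixing times of policies. A bound polynomial in $S$ and the diameter would need a more careful warm-up and sequential tests. Finally, the proof of Theorem 2(b) uses the relabeling of actions. We do not know whether ties between optimal actions can force a dependence on $S$ when all permutations $\alpha_s$ are required to be the identity.
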